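\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{expl}[thm]{\bf Example}
\newtheorem{remark}[thm]{\bf Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\For}{\mathcal{F}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Pad}{\mathrm{Pad}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}

\title{{\bf Initial algebras of finitary functors\\ as stratified least fixed points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified complete lattices were designed for fixed point equations with
negation. We show that they also govern recursive equations $X\cong F(X)$ in
categories. For each finitely accessible category with an initial object, we
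embed the isomorphism types of its countable objects in a stratified complete
lattice. Every finitary endofunctor that preserves countable objects extends to
a weakly monotone function on this lattice, and its initial algebra becomes the
stratified least fixed point. Hence there is a single partial order on these
isomorphism types in which the initial algebra of each such functor is the least
solution of its equation. In particular, the underlying object of the initial
algebra is determined up to isomorphism by the action of the functor on objects.
We prove this last statement also for functors preserving colimits of
$\omega$-chains whose initial algebras are separable, for instance countably
based continuous domains, and show that it fails for such functors in general.

Conversely, we use \'Esik's inverse limit representation to encode each model of
his axioms in a presheaf category, in such a way that every weakly monotone
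function is induced by a covariant accessible functor whose initial algebra
encodes the stratified least fixed point. When the model is algebraic, the
functions induced by finitary functors are exactly the continuous weakly
monotone ones.
\end{abstract}

\section{Introduction}

This paper connects two extensions of the Knaster--Tarski theorem that arose
from different needs. The first comes from logic programming. Abstracting from
the infinite-valued semantics of negation \cite{RW}, \'Esik and Rondogiannis
\cite{ER} studied complete lattices with a transfinite sequence of preorders
$\sqsubseteq_\alpha$. They proved that a function preserving each of these
preorders has a least fixed point in the associated lexicographic order, although
it need not be monotone in that order. \'Esik \cite{Esrep} represented the models
of the main axiom system as inverse limits. A related lexicographic framework is
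developed in \cite{CCR}.

The second extension comes from the theory of data types and domains. Here one
solves $X\cong F(X)$ for a functor $F$ by taking the initial algebra $\mu F$
\cite{Lambek,Adamek,Wand,SP}. A standard reason for using categories is that the
obvious comparison of solutions, by the existence of an embedding, is not
antisymmetric. For example, the initial solution of $X\cong X+1+X$ among linear
orders is $\mathbb{Q}$. Another solution is obtained by doubling each point of a
dense and codense subset of $\mathbb{Q}$, and each of these two solutions embeds
in the other. One therefore selects $\mu F$ by a universal property, which
involves the action of $F$ on morphisms.

Both fixed point operations satisfy the identities of iteration theories
\cite{BE,Eseq}, and the conclusion of \cite{Esrep} places them side by side for
this reason. We show that the connection is much closer. Call an object
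\emph{countable} if it is the colimit of an $\omega$-chain of finitely presentable
objects. We prove the following.
\begin{itemize}
\item Let $\K$ be a finitely accessible category with an initial object. The
isomorphism types of its countable objects embed in a strong model. Every
finitary endofunctor $F$ preserving countable objects extends to a continuous
weakly monotone function, whose stratified least fixed point is the type of
$\mu F$ (Theorem~\ref{thm-main}).
\item Consequently, for these functors, $\mu F$ is the least countable solution
of $X\cong F(X)$ in a partial order that depends only on $\K$. If two of them
satisfy $F(X)\cong G(X)$ for all countable $X$, with no naturality assumed, then
$\mu F\cong\mu G$ (Corollaries~\ref{cor-least} and~\ref{cor-ext}). This covers
equations for countable algebraic and relational structures and for SFP domains.
\item Objectwise isomorphic functors preserving colimits of $\omega$-chains have
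isomorphic initial algebras whenever both initial algebras are separable in the
sense of Section~\ref{sec-sep} (Theorem~\ref{thm-sep}). This covers countably
based continuous domains and separable Banach spaces. Without separability the
statement is false.
\item Every weakly monotone function over any model is induced by a covariant
accessible functor on a presheaf category, whose initial algebra encodes the
stratified least fixed point. Over an algebraic model, the functions induced by
finitary functors under this encoding are exactly the continuous weakly monotone
ones (Theorem~\ref{thm-converse}). The encoding objects are in general
uncountable.
\end{itemize}
Here and below, $\mu F\cong \mu G$ refers to the underlying objects.

For set functors it is classical that the initial algebra is a fixed point of
least cardinality, cf.\ \cite{TAKR}. That this determines it rests on the
Cantor--Bernstein theorem. We know of no earlier general result of this kind for
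categories in which that theorem fails.

Several of our tools are adapted from model theory. Our preorders are a
categorical variant of the back-and-forth relations of Scott \cite{Scott}, Karp
\cite{Karp} and Ash and Knight \cite{AK}, and Proposition~\ref{prop-iso} is a form
of Scott's isomorphism theorem. Feferman \cite{Feferman} showed that suitable
functors preserve back-and-forth equivalence, and Beke and Rosick\'y \cite{BR} gave
a categorical treatment. Proposition~\ref{prop-pres} is a one-sided,
level-by-level version of their result. The proof of Theorem~\ref{thm-sep} is an
intertwining argument in the spirit of Elliott \cite{Elliott}. The forests of
Section~\ref{sec-forests} are modelled on the pairs of structures in \cite{AK} and
the back-and-forth trees of Hirschfeldt and White \cite{HW}. Our contribution is
the identification of the two fixed point constructions, in both directions,
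together with its consequences.

Section~\ref{sec-prelim} collects the facts we need about models and categories.
In Section~\ref{sec-strat} we stratify a finitely accessible category, and in
Section~\ref{sec-init} we locate its initial algebras.
Section~\ref{sec-sep} treats separable objects. Sections~\ref{sec-forests}
and~\ref{sec-converse} prove the converse. We close with two open questions.

\section{Models and categories}
\label{sec-prelim}

We first recall the results of \cite{Esrep} that will be used. Let $\kappa$ be a
limit ordinal. A \emph{model} is a complete lattice with preorders
$\sqsubseteq_\alpha$, $\alpha<\kappa$, satisfying the axioms A1--A6 of
\cite{Esrep}. By the Representation Theorem \cite[Theorem 7.4 and
Proposition 4.5]{Esrep}, the models are, up to isomorphism, the following
structures. The reader may take this as the definition.

Take complete lattices $L_\alpha$, $\alpha<\kappa$, and projections
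$h^\alpha_\beta:L_\alpha\to L_\beta$, $\beta<\alpha$, with
$h^\beta_\gamma h^\alpha_\beta=h^\alpha_\gamma$, such that each set
$(h^\alpha_\beta)^{-1}(y)$ contains its supremum. (A monotone map $h$ is a
projection if $hk=\id$ and $kh\leq\id$ for some monotone $k$.) Let $L$ be the
lattice of all sequences $x=(x_\alpha)_{\alpha<\kappa}$ with
$h^\alpha_\beta(x_\alpha)=x_\beta$. For $c,d\in L_\alpha$, write
$c\sqsubseteq_\alpha d$ if $c\leq d$ and $h^\alpha_\beta(c)=h^\alpha_\beta(d)$ for
all $\beta<\alpha$. For $x,y\in L$, write $x\sqsubseteq_\alpha y$ if
$x_\alpha\sqsubseteq_\alpha y_\alpha$. The model is \emph{strong} if the
projections preserve all suprema. Each map $x\mapsto x_\alpha$ is surjective.

A \emph{history} of length $\alpha<\kappa$ is a sequence
$u=(u_\beta)_{\beta<\alpha}$ compatible with the projections. An example is the
initial segment $x_{<\alpha}$ of an element $x\in L$. The \emph{fibre}
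\[
L_u=\{c\in L_\alpha: h^\alpha_\beta(c)=u_\beta \mbox{ for all }\beta<\alpha\}
\]
is a nonempty closed interval of $L_\alpha$ \cite[Section 8]{Esrep}. We write
$\bigvee_u$ for the supremum in this complete lattice. The lexicographic order
is defined by $x\sqsubseteq y$ iff $x=y$ or $x_\alpha<y_\alpha$ for the first
$\alpha$ at which $x$ and $y$ differ.

A function $f:L\to L$ is \emph{weakly monotone} if it preserves every
$\sqsubseteq_\alpha$. The next two facts are Lemma 8.6, Remark 8.7 and
Corollary 8.12 of \cite{Esrep}, together with the construction in the proof of
Theorem 8.8 there.
\begin{itemize}
\item A function $f:L\to L$ is weakly monotone iff
$f(x)=(f_\alpha(x_\alpha))_{\alpha<\kappa}$ for (unique) functions
$f_\alpha:L_\alpha\to L_\alpha$ that commute with the projections and are
monotone on each fibre.
\item Such an $f$ has a $\sqsubseteq$-least pre-fixed point $x=f^\dagger$, which
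is a fixed point, called the \emph{stratified least fixed point}. For every
$\alpha$, the component $x_\alpha$ is the least pre-fixed point of $f_\alpha$ on
the fibre $L_{x_{<\alpha}}$.
\end{itemize}
We call $L$ \emph{algebraic} if all its fibres are algebraic lattices. We call a
weakly monotone $f$ \emph{continuous} if each $f_\alpha$ preserves the suprema of
directed subsets of fibres.

\begin{expl}
\label{expl-product}
{\rm
A product $\prod_{\alpha<\kappa}A_\alpha$ of complete lattices is a strong model,
where $x\sqsubseteq_\alpha y$ means that $x$ and $y$ agree in the coordinates
below $\alpha$ and that $x$ is below $y$ in coordinate $\alpha$
\cite[Example 2.1]{Esrep}. Its fibres are copies of the factors. Thus a product
of powersets is an algebraic strong model.
}
\end{expl}

We now turn to categories, for which we refer to \cite{AR}. An object $C$ is
\emph{finitely presentable} if $\hom(C,-)$ preserves filtered colimits. A
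category is \emph{finitely accessible} if it has filtered colimits and a set of
finitely presentable objects of which every object is a filtered colimit. A
functor is \emph{finitary} if it preserves filtered colimits. It is
\emph{accessible} if it preserves $\theta$-filtered colimits for some regular
cardinal $\theta$.

In a finitely accessible category, the countable objects are closed under
colimits of $\omega$-chains. Indeed, given a chain $X^0\to X^1\to\cdots$ of
countable objects, we can successively thin out their presenting chains so that
each $X^n\to X^{n+1}$ is induced by a morphism of chains. The diagonal of the
resulting double chain then has the same colimit.

Suppose that a category has an initial object $0$ and colimits of
$\omega$-chains, and that the endofunctor $F$ preserves these colimits. Write
$!_X$ for the morphism $0\to X$. By \cite{Adamek,SP}, $F$ has an initial algebra
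$\iota:F(\mu F)\to\mu F$, the morphism $\iota$ is invertible, and the morphisms
\begin{equation}
\label{eq-chain}
j_n:F^n(0)\to\mu F,\qquad j_0={!_{\mu F}},\qquad j_{n+1}=\iota\, F(j_n)
\end{equation}
form a colimit cocone over the chain $0\to F(0)\to F^2(0)\to\cdots$. In
particular, if the category is finitely accessible and $F$ preserves countable
objects, then $\mu F$ is countable.

\begin{expl}
\label{expl-cats}
{\rm
The following categories are finitely accessible and have an initial object:
any variety of finitary algebras with homomorphisms; graphs, posets, or labelled
linear orders with embeddings; and pointed bifinite domains with embeddings in
the sense of embedding-projection pairs \cite{AJ}. For countable signatures and
alphabets, the countable objects in the first two groups are the structures with
countable carrier. Among bifinite domains, the finitely presentable objects are
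the finite pointed posets and the countable objects are the SFP domains. Sums,
products, lifting, function spaces and the Plotkin powerdomain give finitary
functors that preserve SFP domains. Finite products of these categories allow us
to treat systems of equations.
}
\end{expl}

\section{The stratification of a category}
\label{sec-strat}

Throughout this section and the next, $\K$ is a finitely accessible category with
an initial object $0$. Our purpose here is to define preorders on the objects of
$\K$ that all finitary functors preserve and that separate the countable objects.

Fix a small full subcategory $\K_f$ consisting of representatives of the finitely
presentable objects, with $0\in\K_f$. A \emph{probe} of an object $X$ is a
morphism $a:C\to X$ with $C\in\K_f$. The probes of $X$ form a filtered category,
and $X$ is the colimit of their domains \cite{AR}.

For probes $a:C\to X$ and $b:C\to Y$ with the same domain, we define
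$a\sqsubseteq_\alpha b$ by recursion on the ordinal $\alpha$. We write
$a=_\alpha b$ if $a\sqsubseteq_\alpha b$ and $b\sqsubseteq_\alpha a$, and we write
$a\sim_\alpha b$ if $a=_\beta b$ for all $\beta<\alpha$. Thus $\sim_0$ relates any
two probes with the same domain.
{\em
\begin{itemize}
\item $a\sqsubseteq_\alpha b$ iff for every probe $a':C'\to X$ and every
$u:C\to C'$ with $a'u=a$, there is a probe $b':C'\to Y$ with $b'u=b$ and
$a'\sim_\alpha b'$.
\end{itemize}
}
For objects, $X\sqsubseteq_\alpha Y$ means ${!_X}\sqsubseteq_\alpha{!_Y}$, and
likewise for $=_\alpha$ and $\sim_\alpha$. Since $0$ is initial,
\begin{equation}
\label{eq-objects}
X\sqsubseteq_\alpha Y\quad\mbox{iff}\quad
\mbox{each probe of $X$ is $\sim_\alpha$ to some probe of $Y$.}
\end{equation}

\begin{lem}
\label{lem-basic}
Each $\sqsubseteq_\alpha$ is a preorder contained in $\sim_\alpha$. If $a$ is a
probe of $X$ and $i:X\to Y$ is an isomorphism, then $a=_\alpha ia$.
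\end{lem}

{\sl Proof.}
By induction, $\sim_\alpha$ is an equivalence relation that relates every probe to
its composites with isomorphisms. For reflexivity take $b'=a'$, and for the last
claim take $b'=ia'$ and use symmetry. For transitivity apply the definition twice.
Taking $u=\id$ shows that $a\sqsubseteq_\alpha b$ implies $a\sim_\alpha b$.
\eop

\begin{prop}
\label{prop-pres}
Let $F:\K\to\K$ be finitary, let $a:C\to X$ and $b:C\to Y$ be probes, and let
$e:D\to F(C)$ be a probe. If $a\sqsubseteq_\alpha b$, then
$F(a)e\sqsubseteq_\alpha F(b)e$. Hence the same implication holds for
$\sim_\alpha$, and $X\sqsubseteq_\alpha Y$ implies $F(X)\sqsubseteq_\alpha F(Y)$.
\end{prop}

{\sl Proof.}
We use induction on $\alpha$. Let $d:D'\to F(X)$ be a probe and let $v:D\to D'$
satisfy $dv=F(a)e$. We first find a probe $a':C'\to X$ and morphisms $u:C\to C'$
and $e':D'\to F(C')$ with
\[
a'u=a,\qquad F(a')e'=d,\qquad e'v=F(u)e .
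\]
The object $F(X)$ is the filtered colimit of the objects $F(C')$, taken over the
probes $a':C'\to X$. As $D'$ is finitely presentable, the first two equations can
be satisfied. Then $e'v$ and $F(u)e$ have the same composite with $F(a')$. As $D$
is finitely presentable, they become equal at a later stage of the diagram, which
gives the third equation.

Since $a\sqsubseteq_\alpha b$, there is a $b'$ with $b'u=b$ and $a'\sim_\alpha b'$.
Put $d'=F(b')e'$. Then $d'v=F(b')F(u)e=F(b)e$, and $d\sim_\alpha d'$ by the
induction hypothesis. This proves the first claim. The claim about objects is the
case $C=D=0$.
\eop

From now until the end of Section~\ref{sec-init}, $\kappa$ is the least
uncountable cardinal greater than the number of morphisms of $\K_f$. So
$\kappa=\lambda^+$ for an infinite cardinal $\lambda$. If $\K_f$ is countable,
then $\kappa$ is the first uncountable ordinal $\Omega$, which is also the number
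of strata used in \cite{RW}.

\begin{prop}
\label{prop-iso}
If $X$ and $Y$ are countable and $X=_\alpha Y$ for all $\alpha<\kappa$, then
$X\cong Y$.
\end{prop}

{\sl Proof.}
Choose colimit cocones $x_n:X_n\to X$ and $y_n:Y_n\to Y$ over $\omega$-chains in
$\K_f$. Every probe of $X$ factors through some $x_n$, so $X$ has at most $\lambda$
probes, and so does $Y$. Let $R_\alpha$ be the set of pairs $(a,b)$ consisting of
a probe of $X$ and a probe of $Y$ with $a\sim_\alpha b$. These sets decrease, so
$R_\alpha=R_{\alpha+1}$ for some $\alpha<\kappa$. Call this set $R$. It contains
$(!_X,!_Y)$. If $(a,b)\in R$, then $a=_\alpha b$. Hence any factorization $a=a'u$
through a probe can be matched by a factorization $b=b'u$ with $(a',b')\in R$, and
conversely.

We build a chain $u_k:C_k\to C_{k+1}$ with $C_0=0$, and cocones $a_k:C_k\to X$ and
$b_k:C_k\to Y$ with $(a_k,b_k)\in R$. Suppose that $k$ is even. Factor $a_k$ as
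$x_nu_k$, with $n$ larger than all indices used before. If $k\geq 2$, then
$a_{k-1}=x_m$ for some $m<n$. The morphism $u_ku_{k-1}$ and the connecting
morphism $X_m\to X_n$ have the same composite with $x_n$, so by increasing $n$ we
may assume that they are equal. Put $a_{k+1}=x_n$ and choose a matching $b_{k+1}$.
For odd $k$, exchange the roles of $X$ and $Y$.

The terms of odd index form a cofinal subchain of $(X_n)$, on which $(a_k)$ is the
given cocone. Hence $(a_k)$ is a colimit cocone. Using the terms of positive even
index, so is $(b_k)$. Thus $X\cong Y$.
\eop

\section{Initial algebras}
\label{sec-init}

We now embed the countable objects in a model and show that the embedding takes
initial algebras to stratified least fixed points.

For $\alpha<\kappa$, let $\mathcal{T}_\alpha$ be the collection of all
$\sim_\alpha$-classes $[a]_\alpha$ of probes of countable objects. We may regard it
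as a set, since the countable objects have only a set of isomorphism types. Let
\[
L(\K)=\prod_{\alpha<\kappa}\mathcal{P}(\mathcal{T}_\alpha)
\]
be the product model of Example~\ref{expl-product}. In this section $T_\alpha$
denotes the $\alpha$th coordinate of an element $T$ of the product. For a countable
object $X$, define
\[
\Th_\alpha(X)=\{[a]_\alpha: a\mbox{ is a probe of }X\},\qquad
\Th(X)=(\Th_\alpha(X))_{\alpha<\kappa}.
\]

\begin{thm}
\label{thm-main}
Let $\K$ be a finitely accessible category with an initial object. The algebraic
strong model $L(\K)$ has the following properties.
\begin{enumerate}
\item For countable $X$ and $Y$ and $\alpha<\kappa$, we have
$\Th(X)\sqsubseteq_\alpha\Th(Y)$ iff $X\sqsubseteq_\alpha Y$. Moreover,
$\Th(X)=\Th(Y)$ iff $X\cong Y$.
\item For every finitary $F:\K\to\K$ that preserves countable objects, there is a
continuous weakly monotone function $\widehat F:L(\K)\to L(\K)$ such that
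\[
\widehat F(\Th(X))=\Th(F(X))\ \mbox{ for all countable }X,
\qquad\mbox{and}\qquad \widehat F^{\,\dagger}=\Th(\mu F).
\]
\end{enumerate}
\end{thm}

{\sl Proof.}
By (\ref{eq-objects}), $\Th_\alpha(X)\subseteq\Th_\alpha(Y)$ iff
$X\sqsubseteq_\alpha Y$. Part 1 now follows from Lemma~\ref{lem-basic} and
Proposition~\ref{prop-iso}.

For part 2, let $T\in L(\K)$. Define $\widehat F(T)_\alpha$ to be the set of all
classes $[F(a)e]_\alpha$, where $a:C\to X$ is a probe of a countable object, $e$ is
a probe of $F(C)$, and
\begin{equation}
\label{eq-hat}
\Th_\beta(X)=T_\beta\ \mbox{ for all }\beta<\alpha,
\qquad\mbox{and}\qquad C=0\ \mbox{ or }\ [a]_\alpha\in T_\alpha .
\end{equation}
This set depends only on the coordinates $T_\beta$ with $\beta\leq\alpha$. When the
coordinates below $\alpha$ are fixed, it preserves nonempty unions as a function of
$T_\alpha$. Hence $\widehat F$ is weakly monotone and continuous.

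Let $Y$ be countable and $T=\Th(Y)$. Since $F$ is finitary, every probe of $F(Y)$
has the form $F(b)e$ for a probe $b$ of $Y$. Thus
$\Th_\alpha(F(Y))\subseteq\widehat F(T)_\alpha$. Conversely, let $a:C\to X$ satisfy
(\ref{eq-hat}). Then $a\sim_\alpha b$ for some probe $b$ of $Y$. This is immediate
if $[a]_\alpha\in T_\alpha$. If $C=0$, take $b={!_Y}$, noting that the first
condition in (\ref{eq-hat}) says $X\sim_\alpha Y$. By Proposition~\ref{prop-pres},
\[
[F(a)e]_\alpha=[F(b)e]_\alpha\in\Th_\alpha(F(Y)).
\]
So $\widehat F(\Th(Y))=\Th(F(Y))$.

Now let $P=\mu F$ and $T=\widehat F^{\,\dagger}$. Since $F(P)\cong P$, the element
$\Th(P)$ is a fixed point of $\widehat F$. We prove $T_\alpha=\Th_\alpha(P)$ by
induction on $\alpha$. Assume equality below $\alpha$. Then
$T_\alpha\subseteq\Th_\alpha(P)$, because $T\sqsubseteq\Th(P)$.

For the other inclusion, note that every probe of $P$ has the form $j_ne$, where
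$n\geq1$, $e$ is a probe of $F^n(0)$, and $j_n$ is as in (\ref{eq-chain}). We show
$[j_ne]_\alpha\in T_\alpha$ by induction on $n$. The object $P$ satisfies the first
condition in (\ref{eq-hat}), and composition with the isomorphism $\iota$ does not
change the class of a probe. Hence the case $C=0$ of (\ref{eq-hat}) gives
\[
[j_1e]_\alpha=[F(!_P)e]_\alpha\in\widehat F(T)_\alpha=T_\alpha .
\]
If $e$ is a probe of $F^{n+1}(0)$, write $e=F(c)e'$, where $c$ is a probe of
$F^n(0)$. Then $[j_nc]_\alpha\in T_\alpha$ by the hypothesis on $n$, so
\[
[j_{n+1}e]_\alpha=[F(j_nc)e']_\alpha\in\widehat F(T)_\alpha=T_\alpha .
\]
This completes both inductions.
\eop

For countable objects, write $X\sqsubseteq Y$ if $\Th(X)\sqsubseteq\Th(Y)$. In other
words, either $X\cong Y$, or $X\sqsubseteq_\alpha Y$ for the least $\alpha$ such that
$X=_\alpha Y$ fails. No functor is involved in this definition.

\begin{cor}
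\label{cor-least}
The relation $\sqsubseteq$ is a partial order on the isomorphism types of countable
objects of $\K$. If $F$ is finitary and preserves countable objects, and $X$ is
countable, then
\[
F(X)\sqsubseteq X\quad\mbox{implies}\quad \mu F\sqsubseteq X .
\]
In particular, $\mu F$ is the $\sqsubseteq$-least countable solution of
$X\cong F(X)$.
\end{cor}

{\sl Proof.}
By Theorem~\ref{thm-main}, $\Th$ is injective on isomorphism types, and $\Th(\mu F)$
is the $\sqsubseteq$-least pre-fixed point of $\widehat F$.
\eop

\begin{cor}
\label{cor-ext}
Let $F$ and $G$ be finitary endofunctors of $\K$ that preserve countable objects. If
$F(\mu G)\cong\mu G$ and $G(\mu F)\cong\mu F$, then $\mu F\cong\mu G$. This holds in
particular if $F(X)\cong G(X)$ for every countable $X$.
\end{cor}

{\sl Proof.}
By Corollary~\ref{cor-least}, $\mu F\sqsubseteq\mu G\sqsubseteq\mu F$.
\eop

The corollary applies equally to functors with fixed countable parameters. Thus,
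for type expressions $s$ and $t$ denoting finitary functors that preserve countable
objects, one may pass from `$s\cong t$ for all countable values of the variables' to
`$\mu X.s\cong\mu X.t$ for all countable values of the remaining variables', without
checking that the given isomorphisms are natural.

\begin{remark}
\label{rem-large}
{\rm
Let $F$ and $G$ be arbitrary finitary endofunctors, put $P=\mu F$ and $Q=\mu G$, and
suppose that $F(Q)\cong Q$ and $G(P)\cong P$. Then $P=_\alpha Q$ for every ordinal
$\alpha$, with no countability assumption. Indeed, assume $P\sim_\alpha Q$. By
(\ref{eq-chain}), $j_n$ is $F^n(!_P)$ followed by an isomorphism. So
Proposition~\ref{prop-pres} gives $j_ne\sim_\alpha F^n(!_Q)e$ for every probe $e$ of
$F^n(0)$, and the right side is a probe of $F^n(Q)\cong Q$. Hence
$P\sqsubseteq_\alpha Q$ by (\ref{eq-objects}), and the converse holds by symmetry.
}
\end{remark}

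\begin{expl}
{\rm
No countable initial segment of the strata suffices in Corollary~\ref{cor-least},
already for linear orders and embeddings. For countable $\gamma$, the functor
$F(X)=\omega^\gamma+X$ has initial algebra $\omega^{\gamma+1}$, and
$\omega^{\gamma+1}\cdot 2$ is another solution of its equation. By Karp \cite{Karp},
any two ordinals $\omega^\gamma\cdot\xi$ with $\xi>0$ satisfy the same
$\mathcal{L}_{\infty\omega}$-sentences of quantifier rank less than $\gamma$. By
induction on $\alpha$, two probes whose image tuples satisfy the same formulas of rank
at most $\omega\cdot(\alpha+1)$ are related by $=_\alpha$, since any finitely many
further points can be matched up to rank $\omega\cdot\alpha$. So for
$\gamma>\omega\cdot(\alpha+1)$, the two solutions are related by $=_\alpha$.
}
\end{expl}

\section{Separable objects}
\label{sec-sep}

Continuous domains and Banach spaces are built from small pieces only
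approximately, and they fall outside the preceding sections. Here we give a direct
proof of the analogue of Corollary~\ref{cor-ext} for them. We do not claim an
analogue of Corollary~\ref{cor-least}.

Call an object $X$ of a category \emph{separable} if there is a countable family
$\mathcal{U}$ of classes of morphisms into $X$ with the following property. A cocone
$(a_n)$ with vertex $X$ over an $\omega$-chain is a colimit cocone iff every
$U\in\mathcal{U}$ contains some $a_n$.

\begin{thm}
\label{thm-sep}
Suppose that a category has an initial object and colimits of $\omega$-chains, and
that the endofunctors $F$ and $G$ preserve these colimits. If $\mu F$ and $\mu G$ are
separable, $F(\mu G)\cong\mu G$ and $G(\mu F)\cong\mu F$, then $\mu F\cong\mu G$.
\end{thm}

{\sl Proof.}
Put $P=\mu F$ and $Q=\mu G$. Let $\varphi_F:F(P)\to P$ be the structure morphism,
and let $\varphi_G:G(P)\to P$ be any isomorphism. We identify a word
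$w=H_1\cdots H_m$ over $\{F,G\}$ with the functor $H_1\circ\cdots\circ H_m$. Define
isomorphisms $\varphi_w:w(P)\to P$ by taking the identity for the empty word and
setting $\varphi_{wH}=\varphi_w\,w(\varphi_H)$. Let
\[
a_w=\varphi_w\,w(!_P):w(0)\to P .
\]
For all words $w$ and $v$ we have $\varphi_{wv}=\varphi_w\,w(\varphi_v)$, and hence
\[
a_{wv}=\varphi_w\,w(a_v),\qquad a_{wv}\,w(!_{v(0)})=a_w .
\]
By the second equation, the prefixes $w$ of any infinite word give a chain of objects
$w(0)$, with connecting morphisms $w(!_{H(0)}):w(0)\to wH(0)$, and a cocone $(a_w)$
over it. By the first equation, $a_{F^n}=j_n$ and $a_{wF^n}=\varphi_w\,w(j_n)$. As $w$
preserves colimits of $\omega$-chains, $(a_{wF^n})_{n}$ is a colimit cocone for every
$w$.

In the same way we obtain morphisms $b_w:w(0)\to Q$. They form cocones over the same
chains, and $(b_{wG^n})_n$ is a colimit cocone for every $w$.

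Let $\mathcal{U}$ and $\mathcal{V}$ witness the separability of $P$ and $Q$. Given a
word $w$ and $U\in\mathcal{U}$, there is an $n$ with $a_{wF^n}\in U$. Given $w$ and
$V\in\mathcal{V}$, there is an $n$ with $b_{wG^n}\in V$. Treating these countably many
classes in turn, we construct one infinite word such that, as $w$ ranges over its
prefixes, $(a_w)$ meets every $U\in\mathcal{U}$ and $(b_w)$ meets every
$V\in\mathcal{V}$. Then $P$ and $Q$ are colimits of the same chain.
\eop

\begin{cor}
Let $F$ and $G$ be the endofunctors of the category of pointed dcpo's and embeddings
that are induced by two locally continuous domain constructors, possibly of mixed
variance. Suppose that $\mu F$ and $\mu G$ are countably based continuous domains, and
that $F(D)\cong G(D)$ for every such domain $D$. Then $\mu F\cong\mu G$.
\end{cor}

{\sl Proof.}
By \cite{SP,AJ}, this category has an initial object and colimits of $\omega$-chains,
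and $F$ and $G$ preserve these colimits. Moreover, a cocone of embeddings $e_n$, with
projections $p_n$, is a colimit cocone iff $\bigvee_n e_np_n=\id$.

It remains to show that a continuous domain $D$ with a countable basis $B$ is
separable. For $a\ll b$ in $B$, let $U_{a,b}$ be the class of embeddings $e$ into $D$
whose projection $p$ satisfies $a\leq ep(b)$. A colimit cocone meets each $U_{a,b}$ by
the definition of $\ll$. Conversely, if a cocone meets all these classes, then
$r=\bigvee_ne_np_n$ satisfies $r(b)\geq\bigvee\{a\in B:a\ll b\}=b$ for $b\in B$. As $r$
is continuous and $r\leq\id$, we get $r=\id$.
\eop

\begin{expl}
{\rm
Consider Banach spaces with linear isometric embeddings, or complete metric spaces with
isometric embeddings. A cocone over an $\omega$-chain is a colimit cocone iff the union
of its images is dense. A space with a countable dense subset is therefore separable in
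our sense: for each ball in a countable base, take the class of embeddings whose image
meets that ball.
}
\end{expl}

\begin{expl}
\label{expl-counter}
{\rm
Separability cannot be omitted from Theorem~\ref{thm-sep}. The set functors
$F(X)=\mathbb{N}\times X+\mathbb{N}$ and $G(X)=X+\mathbb{N}$ satisfy $F(X)\cong G(X)$ for
every set $X$. They preserve limits of inverse $\omega$-chains, so they preserve colimits
of $\omega$-chains in $\mathbf{Set}^{\mathrm{op}}$. Their initial algebras there are their
terminal coalgebras in $\mathbf{Set}$, namely
$\mathbb{N}^\omega+\mathbb{N}^*\times\mathbb{N}$ and $1+\mathbb{N}\times\mathbb{N}$. Only
the second is countable. That terminal coalgebras of set functors are not determined by
the action on objects is known, cf.\ \cite{AdKo}.
}
\end{expl}

\section{Standard forests}
\label{sec-forests}

This section prepares the converse of Theorem~\ref{thm-main}. For each ordinal we encode
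the two truth values by two forests that first differ at that stratum. Negation will then
be a covariant operation that leads to a higher stratum.

Let $\kappa$ be any limit ordinal, let $\nu\geq|\kappa|$ be an infinite cardinal, and put
$\lambda=2^\nu$, so that $\lambda^\nu=\lambda$. A \emph{forest of rank} $\gamma<\kappa$ is a
possibly empty disjoint union of rooted trees whose nodes carry ordinal ranks, such that
every root has rank $\gamma$ and every other node has a smaller rank than its parent.
Morphisms preserve roots, parents and ranks. The resulting category $\For_\gamma$ is
equivalent to the category of presheaves on the poset of finite strictly decreasing
sequences of ordinals starting with $\gamma$, under the prefix order. Any product of such
categories is again a presheaf category. Its finitely presentable objects are those with
finitely many nodes in total.

By recursion on rank, call a node \emph{valid} if it has no valid child. A tree is valid if
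its root is. A forest is \emph{true} if it has a valid root.

We define trees $t^v_\gamma$, for $v:\gamma\to\{0,1\}$, and forests $S^0_\gamma$ and
$S^1_\gamma$ by recursion on $\gamma$.
\begin{itemize}
\item $t^v_\gamma$ consists of a root of rank $\gamma$ placed above the disjoint union of the
forests $S^{v(\delta)}_\delta$, $\delta<\gamma$.
\item $S^1_\gamma$ consists of $\lambda$ copies of $t^v_\gamma$ for every $v$.
\item $S^0_\gamma$ consists of $\lambda$ copies of $t^v_\gamma$ for every $v$ that is not
identically $0$.
\end{itemize}
Thus $S^0_0$ is empty, and $S^1_0$ consists of $\lambda$ isolated nodes. By induction,
$t^v_\gamma$ is valid iff $v$ is identically $0$, which we write as $v=0$, and $S^i_\gamma$ is
true iff $i=1$. Trees and forests isomorphic to these will be called \emph{standard}, and $v$
is the \emph{pattern} of the root of $t^v_\gamma$. A standard forest has at most $\lambda$
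trees, and is determined up to isomorphism by its rank and its truth value.

We use three functors.
\begin{itemize}
\item For a family of forests $Y_j$ of ranks less than $\gamma$, the tree $N_\gamma((Y_j)_j)$
has a root of rank $\gamma$ above the disjoint union of all $Y_j$ and all $S^0_\delta$,
$\delta<\gamma$.
\item For a nonempty family of forests $Y_j$ of rank $\gamma$, the forest $\bigotimes_jY_j$ has
one tree for each choice of one tree from every $Y_j$. It is obtained from disjoint copies of
the chosen trees by identifying their roots.
\item For $Y$ of rank $\gamma$, the forest $\Pad(Y)$ is the disjoint union of $S^0_\gamma$ and
$\lambda$ copies of $Y$.
\end{itemize}
In terms of presheaves, each component of these functors is a sum of products of components of
the arguments. For $N_\gamma$ and $\Pad$ these products have at most one factor, and for
$\bigotimes$ they have one factor for each argument. Hence $N_\gamma$ and $\Pad$ are finitary.
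The functor $\bigotimes$ is finitary for finite families, and it preserves $\nu^+$-filtered
colimits for families of size at most $\nu$.

\begin{lem}
\label{lem-gates}
\begin{enumerate}
\item Applied to at most $\lambda$ standard forests, $N_\gamma$ gives a standard tree, which is
valid iff none of the forests is true.
\item Applied to a nonempty family of at most $\lambda$ standard trees, $\bigotimes$ gives a
standard tree, which is valid iff all the trees are valid.
\item If $Y$ consists of at most $\lambda$ standard trees, then $\Pad(Y)$ is a standard forest,
which is true iff $Y$ is true.
\end{enumerate}
\end{lem}

{\sl Proof.}
The disjoint union of a nonempty family of at most $\lambda$ standard forests of the same rank is
standard, and it is true iff one of them is. A tree of rank $\gamma$ is standard iff, for each
$\delta<\gamma$, the subtrees at the children of rank $\delta$ of its root form a standard
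forest. This gives 1 and 2. In $\Pad(Y)$, each nonzero pattern occurs at $\lambda$ roots. The zero
pattern occurs at $\lambda$ roots if $Y$ is true and at none otherwise. This gives 3.
\eop

Next we compute the relations of Section~\ref{sec-strat} in a product category
$\prod_{c\in B}\For_{\rho(c)}$, where $B$ is a set and $\rho:B\to\kappa$. Call an object
$X=(X_c)_{c\in B}$ standard if each $X_c$ is. It is convenient to add to every object an auxiliary
node $*$, the parent of all roots, which all morphisms preserve. The \emph{sort} of a root of
$X_c$ is $c$, and this sort has rank $\rho(c)$. The sort of a non-root node of $X_c$ is its rank.

Let $p$ be a node of a standard object, possibly $*$, and let $s$ be a sort that children of $p$
may have. The subtrees at the children of $p$ of sort $s$ form a standard forest. We denote its
truth value by $\bit(p,s)\in\{0,1\}$. For $p\neq *$, the function $\bit(p,-)$ is the pattern of $p$.

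For two nodes $p,q$ of the same sort, or for two auxiliary nodes, write $p\preceq_\gamma q$ if
\[
\bit(p,s)=\bit(q,s)\mbox{ for $s$ of rank}<\gamma,\qquad
\bit(p,s)\leq\bit(q,s)\mbox{ for $s$ of rank }\gamma .
\]
For probes $a,b$ with domain $C$, write $a\preceq_\gamma b$ if $a(p)\preceq_\gamma b(p)$ for all
nodes $p$ of $C$, including $*$.

\begin{lem}
\label{lem-bits}
Let $a:C\to X$ and $b:C\to Y$ be probes of standard objects.
\begin{enumerate}
\item If $a\sqsubseteq_\gamma b$, then $a\preceq_\gamma b$.
\item If $a\preceq_\gamma b$, and $a$ and $b$ identify the same pairs of nodes, then
$a\sqsubseteq_\gamma b$.
\end{enumerate}
\end{lem}

{\sl Proof.}
Both parts are proved by induction on $\gamma$.

For part 1, the required equalities follow from $a\sim_\gamma b$ and the induction hypothesis.
Suppose that $s$ has rank $\gamma$ and $\bit(a(p),s)=1$. Then $a(p)$ has a valid child $q$ of sort
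$s$. Add to $C$ a new child $r$ of $p$ of sort $s$, and extend $a$ to $a'$ by $a'(r)=q$. There is an
extension $b'$ of $b$ with $a'\sim_\gamma b'$. The possible sorts of children of $r$ have ranks less
than $\gamma$, so by the induction hypothesis $b'(r)$ has the same pattern as $q$. Thus $b'(r)$ is
valid and $\bit(b(p),s)=1$.

For part 2, there is an injective morphism $g:a(C)\to Y$ with $ga=b$, and it satisfies
$p\preceq_\gamma g(p)$ for all $p$. Let $a=a'u$, where $a':C'\to X$ is a probe. We extend $g$ to the
finite subobject $a'(C')$ one node at a time, parents first, keeping it injective and keeping
$p\preceq_\gamma g(p)$. Let $q$ be the next node, with parent $p$, sort $s$, rank $\delta$ and
pattern $v$. We choose for $g(q)$ an unused child of $g(p)$ of sort $s$, as follows.
\begin{itemize}
\item If $v\neq0$, choose one with pattern $v$.
\item If $v=0$ and $\delta\leq\gamma$, then $\bit(p,s)=1$, and hence $\bit(g(p),s)=1$. Choose one
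with pattern $0$.
\item If $v=0$ and $\delta>\gamma$, choose one whose pattern is $1$ at $\gamma$ and $0$ elsewhere.
\end{itemize}
In each case there are $\lambda$ candidates, and $q\preceq_\gamma g(q)$. Put $b'=ga'$. Then $b'u=b$,
the probes $a'$ and $b'$ identify the same pairs, and $a'\preceq_\beta b'\preceq_\beta a'$ for all
$\beta<\gamma$. By the induction hypothesis, $a'\sim_\gamma b'$.
\eop

\section{The converse representation theorem}
\label{sec-converse}

We can now realize weakly monotone functions by functors. Let $L$ be a model with $\kappa$ strata,
presented as an inverse limit as in Section~\ref{sec-prelim}. We use the forests of
Section~\ref{sec-forests} with $\nu\geq|L|,|\kappa|$. The ordinal product $2\alpha$ satisfies
$2\alpha<\kappa$ for $\alpha<\kappa$, and $2\beta+1<2\alpha$ for $\beta<\alpha$.

If $L$ is algebraic, let $B_\alpha$ be the set of elements of $L_\alpha$ that are compact in their
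fibre. Otherwise let $B_\alpha=L_\alpha$. For $y\in L_\alpha$ put
\[
B(y)=\{c\in B_\alpha:c\sqsubseteq_\alpha y\}.
\]
In both cases $B(y)$ contains the least element of the fibre of $y$ and has supremum $y$. Hence
\begin{equation}
\label{eq-basis}
y\sqsubseteq_\alpha y'\quad\mbox{iff}\quad B(y)\subseteq B(y').
\end{equation}
Regard the sets $B_\alpha$ as disjoint, and let
\[
\K(L)=\prod_{\alpha<\kappa}\ \prod_{c\in B_\alpha}\For_{2\alpha}.
\]
We refer to the components indexed by $B_\alpha$ as \emph{layer} $\alpha$. For $x\in L$, let $M(x)$
be the standard object whose component at $c\in B_\alpha$ is true iff $c\in B(x_\alpha)$. An
endofunctor $F$ of $\K(L)$ \emph{induces} a function $f:L\to L$ if $F(M(x))\cong M(f(x))$ for all
$x\in L$.

\begin{thm}
\label{thm-converse}
For every model $L$, the presheaf category $\K(L)$ and the map $M$ have the following properties.
\begin{enumerate}
\item $x\sqsubseteq_\alpha y$ iff $M(x)\sqsubseteq_{2\alpha}M(y)$. In particular, $M(x)\cong M(y)$
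only if $x=y$.
\item Every weakly monotone $f:L\to L$ is induced by an accessible functor $F$ with
$\mu F\cong M(f^\dagger)$.
\item Suppose that $L$ is algebraic. A function $f:L\to L$ is induced by a finitary functor iff it is
weakly monotone and continuous. In that case, the functor in part 2 can be chosen finitary.
\end{enumerate}
\end{thm}

{\sl Proof.}
Part 1 follows from (\ref{eq-basis}) and Lemma~\ref{lem-bits}, applied to the probes with empty domain.

\medskip
{\em The functor.}
Let $f$ be weakly monotone. If $L$ is algebraic and $f$ is continuous, call a set \emph{admissible} if
it is finite. Otherwise call every set admissible. For each history $u$ of length $\alpha$, each
$\Gamma\subseteq B_\alpha\cap L_u$ and each $c\in B_\alpha$, we have
\begin{equation}
\label{eq-adm}
c\sqsubseteq_\alpha f_\alpha({\textstyle\bigvee_u}\Gamma)\quad\mbox{iff}\quad
c\sqsubseteq_\alpha f_\alpha({\textstyle\bigvee_u}D)\ \mbox{ for some admissible }D\subseteq\Gamma .
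\end{equation}
The implication from right to left holds because $f_\alpha$ maps $L_u$ monotonically into a fibre. For
the other implication, use the continuity of $f$ and the compactness of $c$ in the first case, and take
$D=\Gamma$ in the second.

For a history $u$ of length $\alpha$ and an object $X$, let $E_u(X)$ be the result of applying
$N_{2\alpha}$ to the following family. For each $\beta<\alpha$ and $d\in B_\beta$, it contains
\[
X_d\quad\mbox{if }d\notin B(u_\beta),\qquad\qquad
\Pad(N_{2\beta+1}(X_d))\quad\mbox{if }d\in B(u_\beta).
\]
The functor $E_u$ is finitary and depends only on the layers below $\alpha$. If these layers of $X$ are
isomorphic to those of $M(x)$, then by Lemma~\ref{lem-gates} the tree $E_u(X)$ is standard, and it is
valid iff $B(x_\beta)=B(u_\beta)$ for all $\beta<\alpha$. By (\ref{eq-basis}), this means that
$u=x_{<\alpha}$.

For $c\in B_\alpha$, define
\begin{equation}
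\label{eq-F}
F(X)_c=\Pad\Bigl(\ \coprod_{(u,D)}\ E_u(X)\otimes\bigotimes_{d\in D}X_d\Bigr).
\end{equation}
Here $u$ ranges over the histories of length $\alpha$, and $D$ over the admissible subsets of
$B_\alpha\cap L_u$ with $c\sqsubseteq_\alpha f_\alpha(\bigvee_uD)$. For empty $D$ the summand is $E_u(X)$.
There are at most $\lambda$ pairs $(u,D)$. The functor $F$ preserves $\nu^+$-filtered colimits, and it is
finitary if the admissible sets are finite.

Let $X=M(x)$. Each summand in (\ref{eq-F}) consists of at most $\lambda^\nu=\lambda$ standard trees, so
$F(X)_c$ is standard by Lemma~\ref{lem-gates}. It is true iff one of the pairs $(u,D)$ has $u=x_{<\alpha}$
and $D\subseteq B(x_\alpha)$. By (\ref{eq-adm}) with $\Gamma=B(x_\alpha)$, this happens iff
$c\in B(f_\alpha(x_\alpha))$. Hence $F$ induces $f$.

\medskip
{\em The initial algebra.}
Layer $\alpha$ of $F(X)$ depends only on the layers $\beta\leq\alpha$ of $X$. We construct an algebra $A$
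layer by layer. Given the layers of $A$ below $\alpha$, substitute them into (\ref{eq-F}) to obtain an
endofunctor $H_\alpha$ of $\prod_{c\in B_\alpha}\For_{2\alpha}$. Layer $\alpha$ of $A$ will be the initial
algebra of $H_\alpha$, which we describe below.

The algebra $A$ so obtained is initial for $F$. Indeed, let $Y$ be an $F$-algebra. Once the layers below
$\alpha$ of a morphism $A\to Y$ are fixed, they make layer $\alpha$ of $Y$ an $H_\alpha$-algebra. The
homomorphism condition in layer $\alpha$ says exactly that this layer of the morphism is an
$H_\alpha$-homomorphism. So there is a unique homomorphism $A\to Y$, by transfinite recursion.

Put $x=f^\dagger$, and assume that the layers of $A$ below $\alpha$ are isomorphic to those of $M(x)$. We
construct layer $\alpha$ and prove the same for it. Expanding $\Pad$, we can write
\[
H_\alpha(Y)_c=\coprod_{r\in R_c}\ t_r\otimes\bigotimes_{d\in D_r}Y_d ,
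\]
where $R_c$ is a set of at most $\lambda$ \emph{rules}, and each $t_r$ is a standard tree. The rules with
valid $t_r$ are exactly those that come from pairs $(u,D)$ with $u=x_{<\alpha}$. From now on $u$ denotes this
history.

A \emph{derivation} of $c$ consists, inductively, of a rule $r\in R_c$ and a derivation of each $d\in D_r$. For
a derivation $\pi=(r,(\pi_d)_{d\in D_r})$, let
\[
t_\pi=t_r\otimes\bigotimes_{d\in D_r}t_{\pi_d},
\]
and let $A_c$ be the disjoint union of the trees $t_\pi$ over all derivations $\pi$ of $c$. By construction,
$(A_c)_{c\in B_\alpha}$ is isomorphic to its image under $H_\alpha$. With this structure it is the initial
$H_\alpha$-algebra, because the homomorphism condition defines a morphism on $t_\pi$ uniquely in terms of its
restrictions to the trees $t_{\pi_d}$.

The positions in a derivation are finite sequences over $B_\alpha$, and each is labelled by a rule. So there are
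at most $\lambda^\nu=\lambda$ derivations. By Lemma~\ref{lem-gates} and induction on $\pi$, each $t_\pi$ is
standard, and it is valid iff $t_r$ is valid for every rule $r$ used in $\pi$. By (\ref{eq-F}), $A_c$ is therefore
isomorphic to the result of applying $\Pad$ to at most $\lambda$ standard trees. Hence $A_c$ is standard.

It remains to find the set $\Gamma$ of those $c\in B_\alpha$ for which $A_c$ is true. By the preceding paragraph,
$\Gamma$ is the least subset of $B_\alpha$ with the following closure property:
\[
\mbox{if $D\subseteq\Gamma\cap L_u$ is admissible, then }\ B(f_\alpha({\textstyle\bigvee_u}D))\subseteq\Gamma .
\]
Since $f_\alpha(x_\alpha)=x_\alpha$, the set $B(x_\alpha)$ has this property by (\ref{eq-adm}). Thus
$\Gamma\subseteq B(x_\alpha)\subseteq L_u$. Let $y=\bigvee_u\Gamma$. By (\ref{eq-adm}) again,
$B(f_\alpha(y))\subseteq\Gamma$, and so $f_\alpha(y)\leq y$. As $x_\alpha$ is the least pre-fixed point of
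$f_\alpha$ on $L_u$, we get $x_\alpha\leq y$, and then $x_\alpha=f_\alpha(x_\alpha)\leq f_\alpha(y)$ in $L_u$.
Hence
\[
B(x_\alpha)\subseteq B(f_\alpha(y))\subseteq\Gamma .
\]
So $\Gamma=B(x_\alpha)$, which completes the induction. We have shown that $\mu F\cong M(f^\dagger)$. This proves
part 2, as well as the sufficiency and the last claim in part 3.

\medskip
{\em Necessity in part 3.}
Let $L$ be algebraic and let a finitary functor $F$ induce $f$. By part 1 and Proposition~\ref{prop-pres}, $f$ is
weakly monotone. Let $I$ be a directed subset of a fibre $L_u\subseteq L_\alpha$, with supremum $y$, and let
$c\in B(f_\alpha(y))$. To prove continuity, it suffices to find $i\in I$ with $c\in B(f_\alpha(i))$.

Choose $x\in L$ with $x_\alpha=y$. The forest $F(M(x))_c$ has a valid root. This root is the image of a probe whose
domain has one node. Since $F$ is finitary, this probe has the form $F(a)e$ for a probe $a:C\to M(x)$. There are
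only finitely many $d\in B_\alpha$ such that $a(C)$ contains a valid root of $M(x)_d$. All of them lie in $B(y)$ and
are compact, so they all lie in $B(i)$ for some $i\in I$. Choose $x'\in L$ with $x'_\alpha=i$.

Let $X'$ be obtained from $M(x)$ by deleting the valid trees from the components indexed by $B(y)\setminus B(i)$.
Then $X'$ is standard, and it agrees with $M(x')$ in the layers $\beta\leq\alpha$. The probe $a$ factors through
$X'$, giving a probe $a'$ of $X'$. The deletion changes only bits of $*$ at sorts of rank $2\alpha$, so
Lemma~\ref{lem-bits} gives $a\sim_{2\alpha}a'$. The same lemma gives $X'\sqsubseteq_{2\alpha}M(x')$. By
(\ref{eq-objects}), there is a probe $b$ of $M(x')$ with $a'\sim_{2\alpha}b$.

Now $F(a)e\sim_{2\alpha}F(b)e$ by Proposition~\ref{prop-pres}. These probes select roots of rank $2\alpha$ in standard
objects, so by part 1 of Lemma~\ref{lem-bits} the two roots have the same pattern. Hence $F(M(x'))_c$ has a valid root.
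This means that $c\in B(f_\alpha(i))$.
\eop

We apply the theorem to the example that gave rise to the theory. Let $V$ be the chain of truth values
\[
\mathsf{f}_0<\mathsf{f}_1<\cdots<0<\cdots<\mathsf{t}_1<\mathsf{t}_0,
\]
indexed by the countable ordinals, with $\neg\mathsf{f}_\alpha=\mathsf{t}_{\alpha+1}$,
$\neg\mathsf{t}_\alpha=\mathsf{f}_{\alpha+1}$ and $\neg0=0$. A countable propositional program with negation over a
set $Z$ of atoms, with finite clause bodies, has a weakly monotone immediate consequence operator on the strong model
$V^Z$. The stratified least fixed point of this operator is the minimum model of the program \cite{RW,ER}.

\begin{cor}
The immediate consequence operator of every such program is induced by a finitary covariant endofunctor of
$\K(V^Z)$, whose initial algebra is the image under $M$ of the minimum model.
\end{cor}

{\sl Proof.}
A fibre at stratum $\alpha$ is a product of chains. An atom whose value has index less than $\alpha$ contributes a
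one-element chain. Every other atom contributes the three-element chain consisting of $\mathsf{f}_\alpha$, the class of
all values strictly between $\mathsf{f}_\alpha$ and $\mathsf{t}_\alpha$, and $\mathsf{t}_\alpha$. So $V^Z$ is algebraic.
On a fibre, negative literals are constant at stratum $\alpha$. Each coordinate of the operator is thus a supremum of
finite infima of coordinates and constants, so the operator is continuous. Now apply Theorem~\ref{thm-converse}.
\eop

\section{Conclusion}

Stratified complete lattices were introduced because negation is not monotone. We have seen that finitary functors have
the same kind of partial monotonicity: they preserve each of a sequence of preorders, and their initial algebras are
least in the resulting lexicographic order. For functors preserving the countable objects of a finitely accessible
category with an initial object, this characterizes the initial solution of $X\cong F(X)$ without reference to the
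action of $F$ on morphisms. In the other direction, the inverse limit representation of \cite{Esrep} allowed us to
realize every stratified least fixed point over a model as an initial algebra. Over algebraic models, it also led to a
categorical characterization of the continuous weakly monotone functions.

Two questions remain open. First, Remark~\ref{rem-large} shows that objectwise isomorphic finitary functors have initial
algebras that are equivalent at every stratum. We do not know whether these initial algebras must be isomorphic when they
are uncountable. Example~\ref{expl-counter} does not decide this, since $\mathbf{Set}^{\mathrm{op}}$ is not finitely
accessible. Second, we do not know whether the partial order of Corollary~\ref{cor-least} has a counterpart for all the
separable objects of Section~\ref{sec-sep}.

\end{document}
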